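# COMPUTATIONAL LIMITS IN BOUNDARY ESTIMATION: WORST-CASE DATA, THREE DISTRIBUTIONS, AND TWO

Claude

*Autonomous unpublished manuscript*

## Abstract

The boundary estimator of Carlstein and Krishnamoorthy maximizes a "mean-dominant" norm of the difference between two empirical distribution functions, over a family $\mathcal T$ of candidate regions. On a grid of $N$ nodes, their algorithm evaluates the norm once per candidate, at a total cost of order $|\mathcal T|N$. We study how far this can be improved when the candidates are change-points, intervals, or planar rectangles, the exact maximizer is required, and the norm is supplied as a subroutine.

In the worst case, only logarithmic factors can be saved: every algorithm, even a randomized one, needs nearly $|\mathcal T|$ evaluations. This bound is unconditional. For one explicit norm, saving a power of $N$ by any method would give an exponential improvement on exhaustive search for circuit satisfiability.

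For independent data from two distributions, an algorithm that is always exact needs only polylogarithmically many evaluations, and nearly linear work, in expectation. This holds for a correctly specified model with balance and contrast bounded away from zero. It also holds for continuous distributions satisfying an overlap condition, which includes pure noise, with any true region that is appreciably correlated with some candidate.

A third distribution changes the answer. With three densities bounded above and below, and a signal of fixed size, the optimal expected number of evaluations is $N^{1/4}$, up to logarithmic factors.

## 1. INTRODUCTION

**1.1 The Computational Problem.** Real observations $X_i$ are indexed by $I=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$. Write $N:=n_1n_2$ and $\ell:=\log N$. A *box* is the set of nodes in some $(a_1,b_1]\times(a_2,b_2]$. We consider three families $\mathcal T$ of non-empty proper subsets of $I$:

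- *change-points:* $n_2=1$, boxes with $a_1=0$, so that $|\mathcal T|\asymp N$;
- *epidemic changes:* $n_2=1$, all boxes, so that $|\mathcal T|\asymp N^2$;
- *rectangles:* $n_1=n_2$, all boxes, so that $|\mathcal T|\asymp N^2$.

A *mean-dominant norm* [Carlstein (1988)] is a function $S$ on $\mathbf R_+^N$ that is symmetric, positively homogeneous, subadditive and coordinatewise nondecreasing, equals 1 at $\mathbf 1=(1,\dots,1)$, and is at least the mean of its arguments. Then $\|w\|:=S(|w_1|,\dots,|w_N|)$ is a norm on $\mathbf R^N$, and $N^{-1}\sum|w_r|\le\|w\|\le\|w\|_\infty$. For $T\subseteq I$ put
$$W_T(x):=\sum_{i\in T}\mathbb I\{X_i\le x\}-\frac{|T|}{N}\sum_{i\in I}\mathbb I\{X_i\le x\}.$$
A function of $x$ is identified with the vector of its values at the order statistics $X_{(1)},\dots,X_{(N)}$. The criterion of Carlstein and Krishnamoorthy (1992) equals $\|W_T\|/N$. To *compute the estimator* is therefore to find a candidate attaining
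$$V:=\max_{T\in\mathcal T}\|W_T\|.$$

An evaluation of $S$, at any point of the algorithm's choosing, is a *call*. Arithmetic operations, square roots and comparisons have unit cost. A call is charged $N$ operations, one per argument.

**1.2 Earlier Work.** Krishnamoorthy and Carlstein (1992) [abbreviated K&C] obtain each $W_T$ in one pass through the sorted data. Their Table 1 gives costs $N^2$, $N^3$ and $N^3$ for the three families. We know of no earlier improvement for a general norm, and of no earlier lower bound.

Fast methods for related problems often approximate the search [Walther (2010); Matheny and Phillips (2018); Kovács et al. (2024)]. Romano et al. (2023) and Pishchagina et al. (2023) maximize single change-point statistics exactly in nearly linear expected time. Their statistics have fixed dimension, whereas $W_T$ has dimension $N$. The closest precedent for our algorithm is Grill, Valko and Munos (2018), who maximize a scalar Brownian path by pruning and count near-maximizers using the Brownian meander.

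The hardness result of Backurs, Dikkala and Tzamos (2016) for maximum subarrays assumes that all-pairs shortest paths require essentially cubic time. Alman and Vassilevska Williams (2026) have refuted that hypothesis. Our lower bounds on calls need no complexity hypothesis.

**1.3 Statistical Models.** When the data are random, they are independent with distribution functions $F_i$. Put
$$\bar F:=N^{-1}\sum_{i\in I}F_i,\qquad \Gamma_T:=\sum_{i\in T}(F_i-\bar F).$$
In the *two-distribution model*, $F_i=F$ on a set of nodes $\Theta$ and $F_i=G$ elsewhere. Then $\Gamma_T=\kappa(T)\Delta$, where $\Delta:=F-G$ and $\kappa(T):=|T\cap\Theta|-|T||\Theta|/N$. Let $\mu:=\int|\Delta|\,d\bar F$. The quantities $|\kappa(T)|/N$ and $\mu$ are the grid versions of K&C's $\rho(T)$ and $\mu$.

Fix $A\ge1$. The following conditions are alternatives, and the first two refer to the two-distribution model.

CONDITION (C.1): [Correct Specification] $\Theta\in\mathcal T$, $\min\{|\Theta|,N-|\Theta|\}\ge N/A$, and $\mu\ge1/A$. Otherwise $F$ and $G$ are arbitrary.

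CONDITION (C.2): [Overlap] $F$ and $G$ are continuous, and their densities with respect to a common measure satisfy $\int(f-g)^2/\min\{f,g\}\le A^2\mu^2$. The set $\Theta$ is arbitrary, subject to $\max_{T\in\mathcal T}|\kappa(T)|\ge N/A$.

CONDITION (C.3): [Three Distributions] Each $X_i$ has one of three densities on $[0,1]$, all with values in $[1/A,A]$, and $\max_{T\in\mathcal T}\int_0^1|\Gamma_T(x)|\,dx\ge N/A$.

Below, $c$ and $C$ are positive constants depending at most on $A$, and $N$ is large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-k})$ for every $k$, uniformly over norms and over models with the given $A$.

Put $Z_T(x):=\sum_{i\in T}[\mathbb I\{X_i\le x\}-F_i(x)]$ and $E_T:=Z_T-|T|Z_I/N$, so that $W_T=\Gamma_T+E_T$. By Dvoretzky, Kiefer and Wolfowitz (1956), the empirical distribution function of $m$ i.i.d. observations has uniform error above $t/\sqrt m$ with probability at most $Ce^{-2t^2}$. Apply this to each distribution within each box. Under any of the three conditions, w.o.p., every box $B$ satisfies
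$$\sup_x|Z_B(x)|\le\ell\sqrt{|B|},\qquad \sup_x|E_B(x)|\le2\ell\sqrt{|B|}.\tag{1}$$
We also use the Hoeffding, Bernstein and Chernoff inequalities. The Berry–Esseen theorem is used in this form: a sum of independent variables bounded by 1, with standard deviation $\sigma$, is within $C/\sigma$ of the corresponding normal law in Kolmogorov distance.

**1.4 Summary of Results.**

*Lower Bounds:* Section 2 shows that K&C's three exponents are optimal for algorithms that use the norm as a subroutine. It also gives a polynomial lower bound for random data from three distributions.

*Efficient Computation:* Section 3 supplies the matching upper bounds in Table 1. Under C.1 or C.2, the expected total cost has exponent 1 in place of K&C's 2, 3 and 3.

*Bootstrapping:* Section 4 applies the algorithm to K&C's resampling procedure.

TABLE 1: Optimal Expected Number of Calls, up to Powers of $\log N$.

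| *Family* | *Worst-case data* | *Worst model in C.3* | *C.1 or C.2* |
|---|---|---|---|
| Change-point | $N$ | $N^{1/4}$ | $1$ |
| Epidemic change | $N^2$ | $N^{1/4}$ | $1$ |
| Rectangle | $N^2$ | $N^{1/4}$ | $1$ |

## 2. LOWER BOUNDS

**2.1 Motivation.** Suppose that many of the vectors $W_T$ lie near a sphere and remain separated after sorting. A symmetric norm can then be raised near any one of them without being changed elsewhere, so an algorithm must inspect most of them. Hiding a local perturbation is a standard device in oracle complexity [Nemirovsky and Yudin (1983)]. The work here is to produce such vectors from a single data-set.

**2.2 Results.** A possibly randomized algorithm is *valid* if it accesses $S$ only through calls and, for every mean-dominant $S$, returns a maximizer with probability at least $2/3$. For random data, the probability includes the data. The results below hold for each of the three families.

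**Theorem 1: [Worst-Case Data]** *For infinitely many $N$, there is a data-set (with ties) on which every valid algorithm makes at least $c|\mathcal T|/\ell^{24}$ calls in expectation, when the subroutine is the root mean square. Its expected cost is therefore at least $c|\mathcal T|N/\ell^{24}$.*

An algorithm written for one familiar norm may be faster. The next result shows that knowing the formula for $S$ need not remove the difficulty. The norm is constructed for this purpose.

**Theorem 2: [An Explicit Norm]** *There is a mean-dominant norm, defined for every $N$ and computable in $O(N\ell)$ operations, with the following property. Suppose its estimator can be computed on all data-sets in $O(|\mathcal T|N^{1-\eta})$ operations, where $0<\eta<1$. Then, on the same machine, satisfiability of polynomial-size Boolean circuits with $v$ inputs can be decided in $O(2^{(1-\eta/4)v})$ operations.*

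**Theorem 3: [Three Distributions]** *On every sufficiently large grid there is a model satisfying C.3, with $A=300$, under which every valid algorithm makes at least $cN^{1/4}/\ell$ calls in expectation, when the subroutine is the root mean square.*

**2.3 Proofs.** Write $\langle x,y\rangle:=N^{-1}\sum x_ry_r$ and $|x|_2:=\langle x,x\rangle^{1/2}$. Let $x^\downarrow$ list the absolute values of $x$ in nonincreasing order.

Take nonnegative, nonincreasing vectors $e_1,\dots,e_J$ with $|e_j|_2=1$, at $|\cdot|_2$-distance at least $\delta\in(0,1]$ from each other and from $\mathbf 1$. Put $\varepsilon:=\delta^2/8$. For $L\subseteq\{1,\dots,J\}$ define
$$S_L(x):=\max\Big\{|x|_2,\ (1+\varepsilon)\max_{j\in L}\langle e_j,x^\downarrow\rangle\Big\},\qquad
\mathcal K_j:=\{x:(1+\varepsilon)\langle e_j,x^\downarrow\rangle>|x|_2\}.$$
Thus $S_\emptyset$ is the root mean square. Say that the data *fit* these vectors if, for some $R>0$,
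$$\max_{T\in\mathcal T}|W_T|_2\le(1+\varepsilon/4)R,\qquad
\max_{T\in\mathcal T}\langle e_j,W_T^\downarrow\rangle\ge(1-\varepsilon/4)R\quad\text{for every }j.$$

**Lemma 1:** *The cones $\mathcal K_j$ are disjoint, and each $S_L$ is mean-dominant. If the data fit with probability at least $5/6$, a valid algorithm makes at least $J/2-1$ calls in expectation when $S=S_\emptyset$.*

*Proof:* If $x\in\mathcal K_j$ and $|x|_2=1$, then $|x^\downarrow-e_j|_2^2<2\varepsilon=\delta^2/4$. So the cones are disjoint and exclude $\mathbf 1$, which gives $S_L(\mathbf 1)=1$. On $\mathbf R_+^N$, $\langle e_j,x^\downarrow\rangle$ is the maximum over permutations of a linear form with nonnegative coefficients. The other properties of a mean-dominant norm follow.

If the data fit, every maximizer for $S_{\{j\}}$ has $W_T\in\mathcal K_j$, because $(1+\varepsilon)(1-\varepsilon/4)>1+\varepsilon/4$. Fix such data and the algorithm's random choices. Suppose the run with $S_\emptyset$ makes $q$ calls and returns $T$. For all but $q+1$ values of $j$, the cone $\mathcal K_j$ contains neither $W_T$ nor a queried point. For those $j$, the run with $S_{\{j\}}$ is identical, and its answer is wrong. Averaging over $j$ gives $2/3\le(\mathbf Eq+1)/J+1/6$. □

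For the next construction, let $d=1$ when $n_2=1$ and $d=2$ otherwise. Take positive integers $D,K,k$, put $Q:=2KD$, and let $b$ be a multiple of $Q$. Divide a $d$-dimensional grid of side $kb$ into *blocks* of side $b$. A box is *aligned* if it is a union of blocks.

Let $P:\{0,\dots,k\}^d\to\mathbf Z^D$ have entries bounded by $K/4$ in absolute value, and let it vanish whenever a coordinate is $0$ or $k$. For aligned $B$, let $P[B]$ be the alternating sum of $P$ over the corners of $B$, measured in blocks. For $z\in\mathbf R^D$, let $\iota(z)\in\mathbf R^N$ be $(z_1,0,z_2,0,\dots,z_D,0)$ with each entry repeated $N/(2D)$ times. Put $M:=b^d/Q$.

**Lemma 2:** *There are data such that $W_B=M\iota(P[B])$ for every aligned box $B$. For these data, each $W_T$, $T\in\mathcal T$, is within $4Q^2$ in maximum norm of a convex combination of $0$ and vectors $\pm W_B$ with $B\in\mathcal T$ aligned.*

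*Proof:* For a block $B$ with $P[B]=z$, take a word of length $Q$ in which $2j-1$ occurs $K+z_j$ times and $2j$ occurs $K-z_j$ times, for $1\le j\le D$. Give node $i$ the letter in position $i_1+\dots+i_d$ modulo $Q$.

The average of $\mathbb I\{X\le x\}-x/(2D)$ over this word is $z_j/Q$ at $x=2j-1$ and $0$ at $x=2j$. Since $P[I]=0$, all $2D$ values are equally frequent in $I$. Hence
$$W_T(x)=\sum_{i\in T}\big[\mathbb I\{X_i\le x\}-x/(2D)\big],\qquad x=1,\dots,2D.$$

Replace each summand by its block average. This is exact on any sub-box of a block with a side divisible by $Q$, which proves the first assertion. For general $T$, error arises only in the at most four blocks containing a corner of $T$, and is at most $Q^d$ in each.

The averaged sum is the alternating sum, over the corners of $T$, of the multilinear interpolant of $M\iota(P)$. Round each endpoint coordinate of $T$, independently and without bias, to a neighboring multiple of $b$. Taking expectations gives the stated convex combination. □

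*Proof of Theorem 1:* We include a spare string $\Pi$ of $t$ bits, for use in Theorem 2. Let $r$ be even, and set
$$D=4(2r+t),\qquad K=4(D+4),\qquad b^d=Q^6,\qquad k^d=16\cdot2^r.$$
Then $N=16\cdot2^rQ^6$ and $M=Q^5$.

Consider strings $s=(\alpha,\beta,\Pi)$ with $\alpha,\beta\in\{0,1\}^r$. Encode each 0 as 1001 and each 1 as 0110. Write the result as $y'(\alpha)+y''(\beta,\Pi)$, with the two terms supported on the first $4r$ and the remaining coordinates, respectively. Put
$$u:=(D+3,D+2,\dots,4),\qquad z(s):=u+y'(\alpha)+y''(\beta,\Pi).$$
Each $z(s)$ is nonincreasing. Since $u$ is an arithmetic progression, all the $z(s)$ have the same Euclidean length, at most $2D^{3/2}$. Distinct ones are at distance at least 2. Thus $R:=M|\iota(z(s))|_2$ does not depend on $s$, and the vectors $e_s:=M\iota(z(s))^\downarrow/R$ are admissible in Lemma 1 with $\delta=D^{-3/2}$. (Half their entries vanish, so they are far from $\mathbf 1$.) Since $R\ge M$ and $Q\ge8D^2$, we have $4Q^2\le\varepsilon R/4$.

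Fix $\Pi$ and put $m:=2^{r/d}$. Identify the strings $\alpha$ with the points of $\{1,\dots,m\}^d$, and the strings $\beta$ with those of $\{m+1,\dots,2m\}^d$. Define
$$P(\alpha):=(-1)^dy'(\alpha),\qquad P(\beta):=u+y''(\beta,\Pi),\qquad P:=0\text{ elsewhere}.$$
The box with opposite corners $\alpha$ and $\beta$ has $P[B]=z(\alpha,\beta,\Pi)$. Moreover, every aligned box satisfies
$$|P[B]|\le z(\alpha,\beta,\Pi)\quad\text{coordinatewise, for some }\alpha,\beta.\tag{2}$$
Indeed, if exactly one corner lies in the second cube, then at most one lies in the first, and (2) follows. Otherwise the copies of $u$ are absent or cancel, and $|P[B]|\le4\le u$ coordinatewise.

For change-points, use only $\alpha=0$: put $P(\beta):=z(0,\beta,\Pi)$ and $P:=0$ elsewhere. Then (2) holds for every aligned candidate.

By Lemma 2 and (2), the data fit the vectors $e_s$ just realized. Their number $J$ is $2^r$ for change-points and $4^r$ otherwise. With $t=0$ we have $Q=O(r^2)$, so $2^r\ge cN/\ell^{12}$ and $J\ge c|\mathcal T|/\ell^{24}$. Apply Lemma 1. □

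*Proof of Theorem 2:* We split the inputs into groups, as in Williams (2005). In the preceding construction take $t=2^{\lceil\sqrt r\rceil}$, so that $N=2^{r+O(\sqrt r)}$. Read $\Pi$ as a padded description of a circuit with $3r$ inputs. Let $L$ consist of all $(\alpha,\beta,\Pi)$ such that $\Pi$ accepts $(\alpha,\beta,\gamma)$ for some $\gamma\in\{0,1\}^r$. Use $S_L$ for these values of $N$, and the root mean square for all others.

To evaluate $S_L(x)$, sort $x$ and maximize $\langle e_s,x^\downarrow\rangle$ over all strings $s$. This is done bit by bit, because the expression is additive over bits. By disjointness, only the maximizing $s$ can have $x\in\mathcal K_s$. Testing whether it belongs to $L$ takes $O(2^rt^2)=O(N)$ operations. The total is $O(N\ell)$.

Given a circuit $\Pi$, build its data-set. For change-points, use circuits that ignore $\alpha$. If $\Pi$ is satisfiable, then $V\ge(1+\varepsilon)R$. If it is not, every $s'\in L$ differs from all the strings in (2). Distinct $e_s$ have inner product at most $1-4\varepsilon$, so Lemma 2, monotonicity and convexity give
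$$(1+\varepsilon)\langle e_{s'},W_T^\downarrow\rangle\le(1+\varepsilon)(1-4\varepsilon+\varepsilon/4)R<R.$$
Hence $V\le(1+\varepsilon/4)R$. One evaluation at the maximizer therefore decides satisfiability.

After adding a bounded number of dummy inputs, $v=2r$ for change-points and $v=3r$ otherwise. In both cases $|\mathcal T|N^{1-\eta}=2^{v-\eta r+O(\sqrt r)}=O(2^{(1-\eta/4)v})$. □

*Proof of Theorem 3:* For $z\in\mathbf R^2$ put $g_z(x):=\sqrt2(z_1\sin\pi x+z_2\sin3\pi x)$, so that $|g_z'|\le15|z|$. Take an equilateral triangle centered at 0 with circumradius $1/30$. Its vertices $z$ give three distribution functions $x+g_z(x)$, with densities in $[1/2,3/2]$.

Let $\gamma:[0,1]\to\mathbf R^2$ run at constant speed, from 0 back to 0, around the sector with radius $1/200$ and angles $[0,1/10]$. Its speed is less than the inradius $1/60$. So each $n_1[\gamma(j/n_1)-\gamma((j-1)/n_1)]$ is a convex combination of the vertices. Assign to all nodes with $i_1=j$ the vertex whose count so far lags furthest behind its cumulative weight through step $j$. After each assignment the three lags exceed $-1$ and sum to zero, so they stay bounded.

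Since $n_2\le\sqrt N$, we obtain $\bar F(x)=x+O(N^{-1/2})$ and
$$\Gamma_T=g_{z(T)}+O(\sqrt N),\qquad z(T):=n_1(b_2-a_2)\,[\gamma(b_1/n_1)-\gamma(a_1/n_1)].$$
The diameter of the sector equals its radius, so $|z(T)|\le R:=N/200$. Full-height candidates with $a_1=0$ bring $z(T)$ within $O(\sqrt N)$ of every point of the arc with radius $R$ and angles $[0,1/10]$. Since $\int_0^1\sqrt2\sin\pi x\,dx>0.9$, C.3 holds with $A=300$.

By (1), w.o.p. $X_{(r)}=r/N+O(\ell/\sqrt N)$, and hence
$$W_T(X_{(r)})=g_{z(T)}(r/N)+O(\ell\sqrt N)\quad\text{for all }T,r.$$
The map $z\mapsto(g_z(r/N))_{r\le N}$ is an isometry for $|\cdot|_2$. For $z=(\cos\phi,\sin\phi)$ with $0\le\phi\le1/10$, the function $g_z$ is symmetric about $1/2$, and
$$g_z'(x)=\sqrt2\,\pi\cos\pi x\,[\cos\phi+3\sin\phi\,(4\cos^2\pi x-3)].$$
The bracket is positive because $\tan\phi<1/9$. These vectors are therefore nonnegative, and a single permutation sorts them all. They are bounded away from $\mathbf 1$, since $g_z(0)=0$ and $|g_z'|\le15$.

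Put $\delta:=\ell N^{-1/4}$, and let $e_j$ be the sorted vector for $\phi=2j\delta\le1/10$. Since $\varepsilon R=\ell^2\sqrt N/1600$, the data fit w.o.p. Lemma 1 applies with $J\ge cN^{1/4}/\ell$. □

## 3. EFFICIENT COMPUTATION

**3.1 Motivation.** With two distributions, the drifts $\Gamma_T$ lie on a line, however complicated $\Theta$ may be. The vectors $W_T$ from a group of nearby candidates therefore lie close to a segment. By convexity, two calls bound the criterion on the whole group. The algorithm finds the direction of the segment from the data and certifies the error. The main difficulty is to show that few groups survive at each scale.

**3.2 The Algorithm.** Describe a box by $t=(a_1,b_1,a_2,b_2)$. When $n_2=1$, fix $(a_2,b_2)=(0,1)$; for change-points, also fix $a_1=0$. Each remaining coordinate ranges over $\{0,\dots,n_j\}$. Exchanging $a_j$ and $b_j$ reverses the sign of a sum over the box, so $W_t$ is either $0$ or $\pm W_T$ with $T\in\mathcal T$. After sorting, K&C's recursion computes any $W_t$ in $O(N)$ operations, provided tied values are processed together.

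Halve the coordinate ranges repeatedly, leaving singletons intact. At *level* $h=1,\frac12,\frac14,\dots$, each resulting interval has diameter at most $n_jh$ and has at least $\frac12\max\{1,n_jh\}$ points. A *cell* is a product of intervals of one level. A box is *dyadic* if each side has the form $(k2^m,(k+1)2^m]$.

*Step 1 (Direction).* Choose a dyadic box $B^*$ and an observed value $x^*$ maximizing $|W_B(x)|/\sqrt{|B|}$. If the maximum is 0, return any candidate. Otherwise define
$$Y(B):=W_B(x^*),\qquad e:=W_{B^*}/Y(B^*),\qquad R_B:=W_B-Y(B)e.$$
Compute $\Lambda\in[\Lambda_0,\Lambda_0+2]$, where $\Lambda_0:=\max_{B\text{ dyadic}}\|R_B\|_\infty/\sqrt{|B|}$. Put $\zeta_h:=(188\Lambda+8)\sqrt{Nh}$.

*Step 2 (Representatives).* When a cell of level $h$ is examined, find two points in it that maximize and minimize $Y$ over the cell to within $8\sqrt{Nh}$. These are its *representatives*.

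*Step 3 (Pruning).* Begin with the single cell of level 1. At level $h$, evaluate $\|W_t\|$ at the representatives of all current cells, and let $v$ be the best value seen so far. Discard singleton cells, and cells whose representatives all have value below $v-\zeta_h$. Split the others. When no cells remain, return the best candidate seen.

Step 1 is the rank-one case of the maximal-volume principle of Goreinov and Tyrtyshnikov (2001). Step 2 is a grid version of the approximation problem solved by Matheny and Phillips (2018). Direct proofs of both are given below.

**3.3 Results.** These hold for each of the three families.

**Theorem 4: [Two Distributions]** *For every data-set and every mean-dominant norm, the algorithm returns an exact maximizer in $O(|\mathcal T|N)$ operations. Under C.1 or C.2, it makes at most $C\ell^{329}$ calls and uses at most $CN\ell^{329}$ operations, in expectation.*

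The algorithm is deterministic and uses no knowledge of $F$, $G$, $\Theta$ or $A$. The power of $\ell$ has not been optimized, and the bound is not a practical estimate of running time. The theorem does not cover misspecified models with mutually singular $F$ and $G$.

*Example:* Condition C.2 covers i.i.d. continuous data, on taking $F=G$ and letting $\Theta$ be half the grid. For unit-variance normal distributions with shift $\delta$, its integral is at most $2(e^{\delta^2}-1)$, while $\mu=|\Phi(\delta/\sqrt2)-\frac12|$. So the overlap requirement holds with one $A$ for all $|\delta|\le1$, including shifts that shrink with $N$.

**Theorem 5: [Sharpness of Theorem 3]** *A variant of the algorithm is always exact and, under C.3, makes at most $CN^{1/4}\ell^{329}$ calls in expectation.*

Theorem 5 counts calls only. In Theorem 4 the total cost is also optimal up to logarithmic factors, by the following fact.

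**Proposition 1:** *For any mean-dominant norm, an algorithm that is always exact reads at least $cN$ observations on every input.*

**3.4 Proofs.**

*Proof of Proposition 1:* Suppose it reads at most $\varepsilon N$ observations and returns $T$. Consider the full-height boxes with $a_1=0$ and $b_1=\lfloor n_1/4\rfloor$ or $\lfloor n_1/2\rfloor$. For one of them, say $\Theta$, the set $T$ differs from both $\Theta$ and its complement in at least $N/10$ nodes.

Reset the unread values to 0 on $\Theta$ and 1 elsewhere. The output is unchanged. Now $W_B=\kappa(B)\Delta+O(\varepsilon N)$ for every $B$, with $\Delta=\mathbb I_{[0,1)}$. For small $\varepsilon$ we have $\|\Delta\|\ge1/5$, and $|\kappa(T)|\le\kappa(\Theta)-N/50$. So $T$ is not a maximizer if $\varepsilon$ is a small enough constant. □

*Proof of Theorems 4 and 5:* Lemmas 3 and 4 are deterministic. Lemmas 5 to 8 use the statistical models.

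**Lemma 3:** *Step 1 takes $O(N\ell^3)$ operations, and Step 2 takes $O(N)$ per cell. Every $W_t$ in a cell of level $h$ is within $\zeta_h$, in maximum norm, of the convex hull of its representatives' vectors.*

*Proof:* The dyadic boxes have total size $O(N\ell^2)$. For each one, sorting and binary search divide the ranks into $O(|B|)$ runs on which the first term of $W_B$ is constant and the second varies by at most 1. On each run $W_B$ is monotone, so checking the ends of the runs locates $(B^*,x^*)$. A table of range maxima and minima of $e$ then gives $\|R_B\|_\infty$ to within 1. This proves the bound for Step 1.

For Step 2, note that $Y$ is a sum of node weights in $[-1,1]$, available in constant time from prefix sums. Divide each side of the cell into at most $m_j:=\lceil\sqrt{n_j}\rceil$ pieces of diameter at most $h\sqrt{n_j}$. In a subcell with lowest corner $t^0$, approximate $Y(t)$ by $Y(t^0)$ plus the four increments obtained by changing just one coordinate of $t^0$. The error consists of four corner boxes, so it is at most $4h^2\sqrt N\le4\sqrt{Nh}$.

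The approximation can be optimized one coordinate at a time. The increment for $b_1$ depends only on $b_1$, $a_2^0$ and $b_2^0$, and similarly for the other coordinates. All increments, and their extremes over each piece, can thus be tabulated in $O(n_1m_2^2+n_2m_1^2)=O(N)$ operations. It remains to scan at most $m_1^2m_2^2=O(N)$ subcells.

For the last assertion, recall that an interval is a disjoint union of dyadic intervals, with at most two of each length. Since $[2/(1-2^{-1/2})]^2<47$, every box satisfies $\|R_B\|_\infty\le47\Lambda\sqrt{|B|}$. Two points of a cell differ by four signed boxes of at most $Nh$ nodes each, so $\|R_t-R_{t'}\|_\infty\le188\Lambda\sqrt{Nh}$. Finally, $Y(t)$ is within $8\sqrt{Nh}$ of a convex combination of its values at the representatives, and $\|e\|_\infty=1$. □

**Lemma 4:** *For any representatives with the convex hull property of Lemma 3, Step 3 is exact and examines $O(|\mathcal T|)$ cells. Every cell split at level $h$ contains a point with $\|W_t\|\ge V-2\zeta_h$.*

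*Proof:* By convexity, a cell containing a maximizer has a representative with value at least $V-\zeta_h$. It therefore survives until it becomes a singleton, when the maximizer is evaluated. Consequently $v\ge V-\zeta_h$ at level $h$, which gives the last assertion. There are $O(|\mathcal T|)$ parameter points, and each split cell has at least two children, which gives the count. □

**Lemma 5:** *In the two-distribution model, (1) implies $\Lambda\le12\ell+2$.*

*Proof:* Consider the matrix $W_B(X_{(r)})/\sqrt{|B|}$, indexed by dyadic $B$ and by $r$. It is entrywise within $\varepsilon:=2\ell$ of a matrix of rank at most one. If $m$ is its largest absolute entry, each $2\times2$ minor has modulus at most $4m\varepsilon+2\varepsilon^2$, and also at most $2m^2$. Each $|R_B(X_{(r)})|/\sqrt{|B|}$ is the modulus of such a minor divided by $m$. Hence $\Lambda_0\le\min\{4\varepsilon+2\varepsilon^2/m,\,2m\}\le6\varepsilon$. □

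Call $t$ *$h$-optimal* if $\|W_t\|\ge V-\ell^2\sqrt{Nh}$. We shall prove the following statement.

$(*)$ *W.o.p., for every level $h$ and every coordinate, the values of that coordinate at the $h$-optimal points meet at most $C\ell^{82}$ intervals of level $h$.*

There are $O(\ell)$ levels, so we may treat one at a time. By symmetry it suffices to consider $a_j\le b_j$ and the coordinate $b_1$.

**Lemma 6:** *C.1 implies $(*)$.*

*Proof:* In the two-distribution model, mean dominance and Hoeffding's inequality give, w.o.p.,
$$\|\Delta\|\ge\mu-\ell/\sqrt N.\tag{3}$$
With (1) and C.1, this yields $\|W_\Theta\|\ge cN$.

Given $T$, let $\Theta'$ be $\Theta$ if $\kappa(T)\ge0$, and its complement otherwise. Let $m$ be the size of the symmetric difference of $T$ and $\Theta'$, and put $\lambda:=\kappa(T)/\kappa(\Theta')$. Each node of that difference contributes at least $1/A$ to $|\kappa(\Theta')|-|\kappa(T)|$. Hence $0\le\lambda\le1-m/(AN)$. Also,
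$$W_T=\lambda W_{\Theta'}+(E_T-E_{\Theta'})+(1-\lambda)E_{\Theta'}.$$
The sets $T\setminus\Theta'$ and $\Theta'\setminus T$ are disjoint unions of boundedly many boxes. Since $W_{\Theta'}=\pm W_\Theta$ and $E_{\Theta'}=\pm E_\Theta$, (1) gives $\|W_T\|\le V-cm+C\ell\sqrt m$.

An $h$-optimal box therefore has $m\le C\ell^2\max\{1,\sqrt{Nh}\}=o(N)$. In particular, its sides are at least $cn_1$ and $cn_2$. Two such boxes with the same $\Theta'$ differ in at most $C\ell^2\max\{1,\sqrt{Nh}\}$ nodes, so their values of $b_1$ differ by at most $C\ell^2\max\{1,n_1h\}$. Thus $O(\ell^2)$ intervals suffice. □

Under C.2, transform the data by $(F+G)/2$. This preserves their order a.s., and makes $f,g$ densities on $[0,1]$ with $f+g=2$. Put $p:=\min\{f,g\}$. From $1=p+|f-g|/2$ we get $\int1/p\le2+A^2/2$. Under C.3, put $p:=1/A$. In both cases every $X_i$ has density at least $p$, with $p\le1$ and $\beta:=\int p\ge c$.

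Let $\nu$ range over the dual ball, that is, over vectors with $\nu\cdot w\le\|w\|$ for all $w$. Then $\sum|\nu_r|\le1$. Define
$$\psi_\nu(x):=\sum_r\nu_r\mathbb I\{x\le X_{(r)}\},\qquad s(\nu)^2:=\min_{y\in\mathbf R}\int_0^1(\psi_\nu-y)^2p.$$
Call $(T,\nu)$ *usable* if $T\in\mathcal T$, $|T|\ge N\ell^{-9}$ and $s(\nu)\ge\ell^{-10}$.

**Lemma 7:** *Under C.2 or C.3, the following holds w.o.p. We have $V\ge\sqrt N\ell^{-3}$, and $(T,\nu)$ is usable whenever $T\in\mathcal T$ and $\nu\cdot W_T\ge V/2$.*

*Proof:* Under C.3, Hoeffding's inequality and (1) give $V\ge cN$. The result follows from $\|W_T\|\le|T|$ and
$$\nu\cdot W_T\le\sum_{i\in T}\int\psi_\nu\,d(F_i-\bar F)+2\ell\sqrt N\le CNs(\nu)+2\ell\sqrt N.$$

Now assume C.2. By (1), the mean of the coordinates of $W_B$ is
$$\sum_{i\in B}\big[\tfrac12-\bar F(X_i)\big]+O(|B|\ell/\sqrt N).$$
Each summand has variance at least $\frac12\iint(\int_x^{x'}p)^2p(x)p(x')\,dx\,dx'=\beta^4/12$. Take $\lfloor\ell^4\rfloor$ disjoint full-height strips, each of order $N\ell^{-4}$ in size. By Berry–Esseen, their sums independently exceed $c\sqrt N\ell^{-2}$ in modulus with probability at least $1/2$. So w.o.p. one of them does, while the error term is $O(\sqrt N\ell^{-3})$. Each strip is a difference of two boxes with $a_1=0$, so $\|W_B\|\le2V$. This gives $V\ge\sqrt N\ell^{-3}$.

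By C.2 and (1), $N\|\Delta\|\le A(V+2\ell\sqrt N)\le C\ell^4V$. By (3), also $N\mu\le C\ell^4V$. If $\nu\cdot W_T\ge V/2$, then
$$V/2\le|T|\,\|\Delta\|+2\ell\sqrt{|T|}\le C\ell^4V\sqrt{|T|/N},$$
so $|T|\ge N\ell^{-9}$.

It remains to bound $s(\nu)$. By Cauchy–Schwarz and C.2,
$$|\nu\cdot\Gamma_T|\le N\Big|\int\psi_\nu(f-g)\Big|\le NA\mu\,s(\nu)\le C\ell^4Vs(\nu).$$
Put $q:=\lceil\ell^{10}\rceil$. W.o.p., $|E_T(x)-E_T(x')|\le2\ell\sqrt{N/q}$ for all $T$ and all $|x-x'|\le1/q$. This follows from Bernstein's inequality for the increments of $Z_T$ and $Z_I$ on a mesh of width $1/N$, and from monotonicity of distribution functions between mesh points.

Let $\tilde E$ interpolate $E_T$ linearly at the multiples of $1/q$. It vanishes at 0 and 1, and $|\tilde E'|\le2\ell\sqrt{Nq}$. For every constant $y$ we have $\nu\cdot\tilde E=\int(\psi_\nu-y)\tilde E'$. Since $\int1/p\le C$,
$$|\nu\cdot E_T|\le2\ell\sqrt{N/q}+C\ell\sqrt{Nq}\,s(\nu)\le2V/\ell+C\ell^9Vs(\nu).$$
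Adding the two bounds gives $1/2\le2/\ell+C\ell^9s(\nu)$, so $s(\nu)\ge\ell^{-10}$. □

The last lemma is an isolation argument, in the spirit of Beier and Vöcking (2006). We perturb the data by exchanging observations, which leaves the order statistics unchanged.

**Lemma 8:** *Each of C.2 and C.3 implies $(*)$.*

*Proof:* Put $w:=\lceil\ell^{71}\max\{1,n_1h\}\rceil$. If $w>n_1\ell^{-10}$, there are only $O(\ell^{81})$ intervals altogether. Otherwise $h\le\ell^{-81}$. By Lemma 7, w.o.p. every $h$-optimal $T$ then has $\|W_T\|=\nu\cdot W_T$ for some usable $(T,\nu)$.

*(i) Slabs.* Fix a multiple $z$ of $\lfloor n_1\ell^{-9}/2\rfloor$ in $[0,n_1]$, and a residue class modulo 3. There are $O(\ell^9)$ such choices. For $j\ge0$ in that class, *slab $j$* consists of the nodes with $z+jw<i_1\le z+(j+3)w$. Keep only the slabs contained in $I$.

A box *belongs* to slab $j$ if $a_1\le z$ and $z+(j+1)w\le b_1\le z+(j+2)w$. A box of at least $N\ell^{-9}$ nodes has width at least $n_1\ell^{-9}$. So it belongs to a slab for one of our choices, unless $b_1>n_1-2w$. Each slab, and also this exceptional range, accounts for $O(\ell^{71})$ intervals. It suffices to show that, for a fixed choice, w.o.p. only $O(\ell^2)$ slabs have an $h$-optimal box belonging to them.

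*(ii) Conditional independence.* Generate each $X_i$ as follows. With probability $\beta$, declare the node *free* and draw from the density $p/\beta$. Otherwise draw from the normalized remainder of its density.

Pair each node in the first third of a slab with the node $2w$ to its right. A pair is *active* if both its nodes are free. Let $\mathcal G$ record the free nodes, all values outside active pairs, and the two values $x_k<x_k'$ of each active pair without their positions. Put $\xi_k=1$ if the smaller value is on the left, and $\xi_k=-1$ otherwise. Given $\mathcal G$, these are independent fair signs. The order statistics, and hence the usable $(T,\nu)$, are determined by $\mathcal G$.

If $T$ belongs to slab $j$, it separates no pair of another slab. Therefore
$$W_T=W_T^0+\tfrac12\sum_k\xi_kv_k,\qquad v_k(x):=\mathbb I\{x_k\le x<x_k'\},\tag{4}$$
where $W_T^0$ is determined by $\mathcal G$, and the sum runs over the active pairs of slab $j$ in the rows of $T$.

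Let $M_j$ be the maximum of $\nu\cdot W_T$ over usable $(T,\nu)$ with $T$ belonging to slab $j$. Omit slabs that have none. Then $M_j\le V$, and the $M_j$ are independent given $\mathcal G$.

*(iii) Variance.* Consider one row of one slab, and let $y\le y'$. The fraction of its $w$ pairs that are active and have $v_k(y)v_k(y')=1$ has mean $2\int_0^yp\int_{y'}^1p$. W.o.p. the deviation is at most $\ell/\sqrt w$, uniformly over rows, slabs, $y$ and $y'$. This follows from Hoeffding's inequality on a mesh of width $1/N$, and monotonicity. The event is determined by $\mathcal G$, and we assume it from now on.

Expanding the square and using $\sum|\nu_r|\le1$, each row satisfies
$$\frac1w\sum_k(\nu\cdot v_k)^2\ge\iint[\psi_\nu(x)-\psi_\nu(x')]^2p(x)p(x')\,dx\,dx'-\frac{\ell}{\sqrt w}=2\beta s(\nu)^2-\frac{\ell}{\sqrt w}.$$
For usable $(T,\nu)$ this is at least $\ell^{-21}$, and $T$ has at least $n_2\ell^{-9}$ rows. With $m:=wn_2$, the pairs in (4) therefore satisfy
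$$\sum_k(\nu\cdot v_k)^2\ge m\ell^{-30}.\tag{5}$$

*(iv) Raising a slab's maximum.* All probabilities are now conditional on $\mathcal G$. By Hoeffding's inequality, with probability at least $1-1/N$, the signs of slab $j$ satisfy $\|\sum_k\xi_kv_k\|_\infty\le\ell\sqrt m$ for every range of rows. Fix such signs, and fix $(T,\nu)$ attaining $M_j$.

Reverse each sign independently with probability $\tau:=\ell^{-34}$. The change in $\nu\cdot W_T$ is a sum of independent terms bounded by 1. Its mean has modulus at most $\tau\ell\sqrt m=\sqrt m\,\ell^{-33}$. By (5), its standard deviation is at least $\sqrt{m/2}\,\ell^{-32}$, which tends to infinity. By Berry–Esseen, the change is at least
$$\gamma:=\sqrt m\,\ell^{-33}$$
with probability at least $1/4$. Random reversal preserves the distribution of the signs. Hence, for every $x$,
$$\mathbf P\{M_j\ge x\}\le4\,\mathbf P\{M_j\ge x+\gamma\}+1/N.\tag{6}$$

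*(v) Counting.* We may assume there are at least $\ell^2$ slabs. Put $\varphi(x):=\sum_j\mathbf P\{M_j\ge x\}$. This function is nonincreasing and left-continuous, and vanishes for large $x$. So there is a largest $x_0$ with $\varphi(x_0)\ge\ell^2$.

By independence, $V\ge\max_jM_j\ge x_0$ with probability at least $1-e^{-\ell^2}$. By (6),
$$\varphi(x_0-\gamma/2)\le4\varphi(x_0+\gamma/2)+1\le4\ell^2+1.$$
Chernoff's inequality shows that w.o.p. at most $10\ell^2$ slabs have $M_j\ge x_0-\gamma/2$.

Finally, $m\ge\ell^{71}Nh$ gives $\gamma/2\ge\ell^2\sqrt{Nh}$. If an $h$-optimal box belongs to slab $j$, then $M_j\ge V-\gamma/2\ge x_0-\gamma/2$. This is the bound required in (i). □

We can now prove Theorem 4. Exactness and the worst-case cost follow from Lemmas 3 and 4. By Lemma 5, w.o.p. $2\zeta_h\le\ell^2\sqrt{Nh}$, so every split cell contains an $h$-optimal point. By $(*)$, $O(\ell^{4\cdot82})$ cells are split at each of $O(\ell)$ levels. Each has at most 16 children, and each child costs two calls and $O(N)$ operations. The exceptional event contributes $O(1)$ to the expectations, because the worst-case cost is polynomial.

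For Theorem 5, omit Steps 1 and 2 and put $\zeta_h:=\frac12\ell^2\sqrt{Nh}$. As representatives of a cell, take a smallest subset with the convex hull property of Lemma 3. Finding it requires no calls.

On the event (1), $E_t$ varies by at most $8\ell\sqrt{Nh}$ over the cell. The vectors $\Gamma_t$ lie in a plane and form a set of diameter at most $4Nh$. In a normed plane, a finite set of diameter $\rho$ lies within $\zeta$ of the convex hull of $O(1+\sqrt{\rho/\zeta})$ of its points [cf. Dudley (1974)]. To see this, pass to a Euclidean norm, at the loss of an absolute factor. Then keep enough vertices of the hull that each skipped arc has length at most $\sqrt{\rho\zeta}$ and total turning at most $\sqrt{\zeta/\rho}$.

Taking $\zeta=\sqrt{Nh}$ shows that $O(N^{1/4})$ representatives suffice in each cell. Lemmas 4 and 8 bound the number of cells by $O(\ell^{329})$ w.o.p., and the worst-case number of calls is again polynomial. □

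## 4. BOOTSTRAPPING

K&C's indifference zone requires the estimator to be recomputed on many samples drawn from a fitted model $(\hat F,\hat G;\hat\Theta)$. Here $\hat\Theta$ is the estimate, and $\hat F,\hat G$ are the empirical distributions on its two sides. This model is correctly specified, whatever produced the original data. Its contrast is the observable quantity
$$\hat\mu=N^{-1}\sum_{i\in I}|\hat F(X_i)-\hat G(X_i)|.$$

Suppose that $\hat\mu\ge1/A$ and that each fitted region has at least $N/A$ nodes. Then C.1 holds conditionally on the data, since it permits atoms and disjoint supports. By Theorem 4, $B$ exact bootstrap replicates have conditional expected cost at most $CBN\ell^{329}$. K&C's algorithm needs order $BN^2$ for change-points and $BN^3$ for epidemic changes and rectangles.
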